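# On the Generalization Ability of On-line Algorithms That Look Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cumulative loss $M$ of an on-line algorithm on $t$ i.i.d. examples yields a tail bound on the risk even if the algorithm sees all the instances in advance and uses them in an arbitrary way. Given $t$ spare unlabeled instances, we construct a hypothesis whose risk is at most $M/t+10\sqrt{\ln(1/\delta)/t}$ with probability $1-\delta$. A linear number of spare instances is necessary. As a consequence, we characterize the attainable binary classification bounds of the form "training error plus penalty". However the penalty depends on the instances, such a bound is attainable, up to the confidence term, exactly when it is vacuous on random labels. We obtain the same rate for classification algorithms that also choose the order of the trials, provided the spare instances are labeled.

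## 1 Introduction

Learning methods often choose their features, kernel or prior by inspecting the training instances. General theories of data-dependent risk bounds allow this only under restrictions. These include probable smoothness in the luckiness framework [24], exchangeability with a ghost sample [5], differential privacy [12], and stability of the hypothesis set [13]. It is natural to ask whether any such restriction is needed.

On-line algorithms offer another route to risk bounds. Refining a method of Littlestone [21], Cesa-Bianchi, Conconi and Gentile [6] turned any run with cumulative loss $M$ into a hypothesis whose risk is, with high probability, not much more than $M/t$. Sharper versions appear in [26, 8, 25]. In these results each prediction must be independent of the later examples. This excludes running the Perceptron on features learned from the sample. It even excludes running Weighted Majority on the dichotomies of the sample.

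We consider two more liberal models. A *look-ahead* algorithm, also called transductive or off-line [3], receives all instances before the first trial. A *self-directed* algorithm [16] also chooses which label to predict next. Expected risk bounds for both follow by inserting the test instance into the sample [17, 7]. Tail bounds are known when the leave-one-out loss is controlled along a whole sequence of nested samples [1, 11, 23]. One can also replace the future instances by random ones, as in [9], which preserves the expected loss.

None of these methods bounds the risk by the value of $M$ actually observed. The difficulty is that a look-ahead algorithm may do well on the given sample and badly on almost every sample obtained by changing one instance. The corresponding claim for the leave-one-out loss is in fact false. On fair random labels, predicting the parity of the other labels makes no mistakes with probability $1/2$, while every hypothesis has risk $1/2$.

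In this paper we prove that it suffices to predict each label before seeing it. For an arbitrary look-ahead algorithm and any loss in $[0,1]$, we use $t$ spare unlabeled instances to build a hypothesis $\overline H$ such that

$$\mathbb P\left(\mathrm{er}(\overline H)>\frac Mt+10\sqrt{\frac1t\ln\frac1\delta}\right)\le\delta . \tag{1}$$

The rate improves when $M$ is small (Theorem 3), and polynomially many runs of the algorithm suffice (Theorem 4). Together with a result of Cover [10], this shows that on-line algorithms match every valid penalized bound for binary classification, however it was proven (Theorem 5). For self-directed classification we obtain (1) with labeled spare examples (Theorem 6), and a slower rate with unlabeled ones (Corollary 8). Finally, no construction achieves (1) for all $\delta$ with $o(t)$ spare examples (Theorem 9).

## 2 Preliminaries and notation

The examples $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$ are i.i.d., and $Z^m=(Z_1,\dots,Z_m)$. The first $t$ form the training sample, and the next $k$ are called *spare*. All maps are assumed measurable.

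The loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$ is arbitrary. A prediction may be a distribution over $\mathcal D$, in which case its loss is the expected loss. A hypothesis $h$ maps instances to predictions and has risk $\mathrm{er}(h)=\mathbb E\,\ell(h(X),Y)$. Averages of hypotheses are mixtures, so the risk of an average is the average of the risks. For convex losses, replacing mixtures by their means gives a deterministic hypothesis with no larger risk.

A look-ahead algorithm predicts $y_i$ as a function of $x_1,\dots,x_t$ and $y_1,\dots,y_{i-1}$. A self-directed algorithm receives $x_1,\dots,x_t$. In each of $t$ trials it selects a new index, predicts its label, and is then told that label. In both cases $M$ denotes the cumulative loss on $Z^t$. We take algorithms to be deterministic, since one can condition on a random seed.

Following [20], we write $U\preceq_\kappa V$ when $\mathbb E\,e^{(U-V)/\kappa}\le1$. This implies that $U\le V+\kappa\ln(1/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, relations with the same $\kappa$ can be averaged, and they are preserved by conditional expectation. By Hölder's inequality, $U\preceq_\kappa V\preceq_{\kappa'}W$ implies $U\preceq_{\kappa+\kappa'}W$.

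Throughout, $b>0$ is a parameter. Convexity and $\frac1{b+1}\le\ln(1+\frac1b)\le\frac1b$ give

$$e^{-x/b}\le1-\frac x{b+1},\qquad e^{x/(b+1)}\le1+\frac xb\qquad(0\le x\le1). \tag{2}$$

We need two known tools. The first is a multiplicative martingale bound, as in [26]. The second is the forward and backward martingale argument of [1, 11].

**Lemma 1** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\mu_j$ be the mean of $\xi_j$ given the past. Then their averages satisfy*

$$\frac{\bar\mu}{b+1}\preceq_{1/n}\frac{\bar\xi}b\qquad\text{and}\qquad\frac{\bar\xi}{b+1}\preceq_{1/n}\frac{\bar\mu}b .$$

*Proof.* By (2) and $1+x\le e^x$, both $e^{\mu_j/(b+1)-\xi_j/b}$ and $e^{\xi_j/(b+1)-\mu_j/b}$ have conditional mean at most one. Multiply over $j$. $\square$

**Lemma 2** *Fix $1\le i\le t$. For $t<m\le t+k$, let $H_m$ be computed from $Z^{m-1}$ by a rule that is symmetric in $Z_i,\dots,Z_{m-1}$. Let $R_m$ be the average, over $v=i,\dots,m$, of the loss on $Z_v$ of the hypothesis that this rule computes from $Z^m$ with $Z_v$ deleted. Then*

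$$\frac1k\sum_m\frac{\mathrm{er}(H_m)}{b+2}\preceq_{2/k}\frac1k\sum_m\frac{R_m}b .$$

*Proof.* Let $\xi_m=\ell(H_m(X_m),Y_m)$, so that $\mathbb E[\xi_m\mid Z^{m-1}]=\mathrm{er}(H_m)$. Let $\mathcal G_m$ consist of the events invariant under permutations of $Z_i,\dots,Z_m$. These $\sigma$-algebras grow as $m$ decreases, $\xi_m$ is $\mathcal G_{m-1}$-measurable, and $\mathbb E[\xi_m\mid\mathcal G_m]=R_m$. Apply the first part of Lemma 1 in increasing order of $m$ with parameter $b+1$. Then apply the second part in decreasing order with parameter $b$. $\square$

## 3 Concentration for look-ahead algorithms

Fix a look-ahead algorithm $A$. The idea is to run Weighted Majority [22] with one expert for each possible future. The true future is unknown, but it is a random draw from the prior over experts. For this reason, competing with it costs only the confidence term.

Let $t<m\le t+k$ and $1\le i\le t$. For $v\in\{i,\dots,m\}$, a *completion through $v$* is a sequence

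$$s=(1,\dots,i-1,v,s_{i+1},\dots,s_t)$$

of distinct elements of $\{1,\dots,m\}$. Run $A$ on the instances $X_{s_1},\dots,X_{s_t}$, supplying the labels $Y_1,\dots,Y_{i-1}$. Let $L_j(s)$ be its loss in the first $j<i$ trials, and let $a_i(s)$ be its prediction in trial $i$. Summing over the completions through $v$, define the mixture

$$p_{i,m}(v)=\frac{\sum_s e^{-L_{i-1}(s)/b}\,a_i(s)}{\sum_s e^{-L_{i-1}(s)/b}} .$$

Let $H_{i,m}(x)$ be $p_{i,m}(m)$ computed with $x$ in place of $X_m$. Our hypothesis is

$$\overline H=\frac1{tk}\sum_{i=1}^t\sum_{m=t+1}^{t+k}H_{i,m}.$$

It uses no labels of spare examples.

**Theorem 3** *For any look-ahead algorithm, any $b>0$ and any $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{er}(\overline H)\le\Big(1+\frac4b\Big)\frac Mt+(b+4)\Big(\frac2t+\frac2k\Big)\ln\frac1\delta .$$

*In particular, (1) holds for $k=t$ and $b=\sqrt{t/\ln(1/\delta)}$.*

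*Proof.* Fix $m$. Represent the sample as $Z_j=z_{\pi(j)}$, where $z_1,\dots,z_m$ are i.i.d. and $\pi$ is an independent uniform permutation. Let $\mathcal F_i$ be generated by $z_1,\dots,z_m$ and $\pi(1),\dots,\pi(i)$.

Let $\ell_i$ be the loss of $A$ in trial $i$ of its actual run, and let $\widehat\ell_i=\ell(p_{i,m}(i),Y_i)$. Write $L_i$ and $\widehat L_i$ for the partial sums. Given $\mathcal F_i$, the actual sequence is uniformly distributed over the ways of completing its first $i$ terms. Hence

$$\widehat\ell_i=\frac{\mathbb E[e^{-L_{i-1}/b}\,\ell_i\mid\mathcal F_i]}{\mathbb E[e^{-L_{i-1}/b}\mid\mathcal F_i]},$$

and (2) gives

$$\mathbb E[e^{-L_i/b}\mid\mathcal F_i]\le e^{-\widehat\ell_i/(b+1)}\,\mathbb E[e^{-L_{i-1}/b}\mid\mathcal F_i].$$

Since $\widehat L_i$ is $\mathcal F_i$-measurable, $\mathbb E\,e^{\widehat L_i/(b+1)-L_i/b}$ does not increase with $i$. Therefore

$$\frac{\widehat L_t}{t(b+1)}\preceq_{1/t}\frac M{tb}. \tag{3}$$

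Given $\mathcal F_{i-1}$, the next example is uniform among the remaining ones. Thus

$$\mathbb E[\widehat\ell_i\mid\mathcal F_{i-1}]=\frac1{m-i+1}\sum_{v=i}^m\ell(p_{i,m}(v),Y_v)=:R_{i,m}.$$

Lemma 1 and (3) now show that, for every $m$,

$$\frac1t\sum_i\frac{R_{i,m}}{b+2}\preceq_{2/t}\frac M{tb}. \tag{4}$$

Next fix $i$. The rule defining $H_{i,m}$ is symmetric in $Z_i,\dots,Z_{m-1}$. Applied to $Z^m$ with $Z_v$ deleted, it predicts $p_{i,m}(v)$ on $X_v$. So Lemma 2, with parameter $b+2$, gives

$$\frac1k\sum_m\frac{\mathrm{er}(H_{i,m})}{b+4}\preceq_{2/k}\frac1k\sum_m\frac{R_{i,m}}{b+2}. \tag{5}$$

Averaging (4) over $m$ and (5) over $i$, we obtain

$$\frac{\mathrm{er}(\overline H)}{b+4}\preceq_{2/t+2/k}\frac M{tb}, \tag{6}$$

which proves the first claim.

For the second, put $\varepsilon=\sqrt{\ln(1/\delta)/t}$. Since $M\le t$, the bound is at most $M/t+8\varepsilon+16\varepsilon^2$. This gives (1) when $\varepsilon\le1/8$, and otherwise (1) is trivial. $\square$

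The parameter may be tuned after seeing $M$. Take $k=t$ and apply the theorem with $b=2^j$ and confidence parameter $\delta/((j+1)(j+2))$ for all $j\ge0$. For $\delta\le1/2$, the hypothesis with the smallest bound has risk at most

$$\frac{M+O(\sqrt{MK}+K)}t,\qquad K=\ln\frac{\ln(M+3)}\delta .$$

The definition of $\overline H$ involves exponentially many completions, and the sums may be dominated by very rare ones. We can nevertheless sample them if we retire the completions whose weight grows too large.

**Theorem 4** *There is a hypothesis, built from the same data, that satisfies the first bound of Theorem 3 with $\ln(5/\delta)$ in place of $\ln(1/\delta)$. Its prediction on any instance can be sampled with $O(t^3/\delta)$ runs of $A$.*

*Proof.* Let $\Lambda=4t/\delta$ and $N=\lceil et\Lambda\rceil$. Fix $m$. We redefine the predictions recursively in $i$, writing $\widehat L_j$ for the loss of the new predictions on $Z_1,\dots,Z_j$. Put

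$$W_j(s)=e^{\widehat L_j/(b+1)-L_j(s)/b}.$$

In trial $i$, give $s$ the weight $W_{i-1}(s)$ if $W_j(s)\le\Lambda$ for all $j<i$, and weight zero otherwise. To predict at $v$, draw $N$ independent uniform completions through $v$ and mix their predictions in proportion to their weights. Use equal proportions if all weights vanish.

Let $p_{i,m}(v)$ be the result averaged over the draws of all trials, and define $\overline H$ and $R_{i,m}$ as before. Sampling a prediction takes at most $tN$ runs. The symmetry needed for (5) still holds, so only (4) must be revisited.

Add to $\mathcal F_i$ the draws of the earlier trials, recorded as indices of $z_1,\dots,z_m$. Given $\mathcal F_i$, the actual sequence $s^0$ and the draws $s^1,\dots,s^N$ of trial $i$ are i.i.d. Let $w_r$ and $l_r$ be the weight and the loss of $s^r$ in this trial. Let $\tilde l$ be the weighted mean of $l_0,\dots,l_N$, and put $\omega=w_0/\sum_{r=0}^Nw_r$. Set both to zero if all these weights vanish.

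Let $\tau$ be the first $j$ with $W_j(s^0)>\Lambda$, and let $\widetilde W_j=W_{\min(j,\tau)}(s^0)$. When $w_0>0$ we have $|\widehat\ell_i-\tilde l|\le\omega$. Hence

$$\widetilde W_i-\widetilde W_{i-1}=w_0\big(e^{\widehat\ell_i/(b+1)-l_0/b}-1\big)\le w_0\big(e^{\tilde l/(b+1)-l_0/b}-1\big)+e\Lambda\omega .$$

By symmetry, the first term on the right has the same expectation as

$$\frac1{N+1}\sum_{r=0}^Nw_r\big(e^{\tilde l/(b+1)-l_r/b}-1\big),$$

which is nonpositive by (2). Also $\mathbb E\,\omega\le1/(N+1)$. It follows that $\mathbb E\,\widetilde W_t\le2$ and $\mathbb P(\tau\le t)\le2/\Lambda$.

Since $\ln W_t(s^0)\le\ln\widetilde W_t+t\,\mathbf 1\{\tau\le t\}$, relation (3) holds with $\mathbf 1\{\tau\le t\}+(\ln2)/t$ added on the right. Apply Lemma 1 as before, now including the earlier draws in the past, and average over the draws given the data. This gives (4) with $F_m+(\ln2)/t$ added on the right, where $F_m=\mathbb P(\tau\le t\mid Z^m)$.

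The average of the $F_m$ has mean at most $\delta/(2t)$, so it is at most $1/t$ with probability at least $1-\delta/2$. Combine with (5) at confidence $\delta/2$, and use $1+\ln2\le2\ln(5/2)$. $\square$

## 4 Penalized risk estimates and random labels

Let $\mathcal Y=\{0,1\}$ with the 0-1 loss. A *penalized risk estimate* is a real function $B(x^t,y^t)$ that changes by at most $1/t$ when one label is changed. These are exactly the finite functions of the form

$$\inf_h\Big(\frac1t\sum_{i=1}^t\ell(h(x_i),y_i)+\mathrm{pen}(h,x^t)\Big),$$

where $h$ ranges over labelings of the $t$ positions. The class also contains the estimates in which a margin error replaces the training error. No condition is placed on the dependence on $x^t$.

Let $\overline B(x^t)$ be the mean of $B(x^t,y^t)$ over uniformly random labels. On such labels every hypothesis has risk $1/2$, so a valid bound cannot have $\overline B$ much below $1/2$. We show that this is the only obstruction.

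**Theorem 5** *Let $B$ be any penalized risk estimate and let $0<\delta<1$.*

*(a) From $Z^t$ and $t$ spare unlabeled instances one can construct a hypothesis $\overline H$ such that, for every distribution, with probability at least $1-\delta$,*

$$\mathrm{er}(\overline H)\le B(Z^t)+\frac12-\overline B(X^t)+10\sqrt{\frac1t\ln\frac1\delta}.$$

*(b) Suppose some learner, using any amount of additional data, satisfies $\mathbb P(\mathrm{er}(H)>B(Z^t))\le\delta$ for every distribution. Then, for every distribution,*

$$\mathbb P\Big(\frac12-\overline B(X^t)>\frac1{\sqrt t}\Big)\le\frac{4\delta}3 .$$

*Proof.* For (a) we apply Cover's construction [10] separately to each $x^t$; see [14] for general versions of it. Let $\phi_i(y_1,\dots,y_i)$ be the mean of $tB(x^t,y^t)$ over uniform $y_{i+1},\dots,y_t$. In trial $i$, predict the label 1 with probability

$$\tfrac12+\tfrac12\big(\phi_i(y^{i-1},0)-\phi_i(y^{i-1},1)\big)\in[0,1].$$

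For either value of $y_i$, the loss is $\frac12+\phi_i(y^i)-\phi_{i-1}(y^{i-1})$. This is therefore a look-ahead algorithm with $M/t=B(Z^t)+\frac12-\overline B(X^t)$, and (1) applies.

For (b), note that the event depends only on the law of the instances. We may thus take the labels to be independent fair coins, and then $\mathbb P(B(Z^t)<1/2)\le\delta$. Given $X^t$, the martingale $\phi_i/t$ has increments of size at most $1/(2t)$, so $B$ has variance at most $1/(4t)$. On the event in (b), Chebyshev's inequality gives $\mathbb P(B<1/2\mid X^t)\ge3/4$. The claim follows. $\square$

Thus, if a penalized estimate is a valid risk bound for any learner, the on-line construction attains it with probability $1-3\delta$, up to $t^{-1/2}+10\sqrt{\ln(1/\delta)/t}$.

## 5 Leave-one-out estimation for self-directed algorithms

Now let $\mathcal Y$ be finite, with the 0-1 loss and predictions in $\mathcal Y$. Different runs of a self-directed algorithm visit the same examples in different orders, so Weighted Majority can no longer combine them. We combine them into a leave-one-out predictor instead. This construction is not computationally efficient.

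**Theorem 6** *For any self-directed algorithm and any $b>0$, there is a hypothesis $\overline H$, computed from $Z^{t+k}$, such that for any $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{er}(\overline H)\le\Big(1+\frac3b\Big)\frac Mt+(b+3)\Big(\frac1t+\frac2k\Big)\ln\frac1\delta .$$

*In particular, (1) holds for $k=t$ and $b=\sqrt{t/\ln(1/\delta)}$.*

The proof rests on a combinatorial lemma. A *guessing scheme* on $\mathcal Y^m$ is given a set $J$ of erased positions and all the other labels, and makes a randomized guess of the erased labels. Write $g_J(y)$ for the probability that the guess is entirely correct. A *leave-one-out rule* does the same for a single erased position $v$. Write $c_v(y)$ for its success probability, and $R(y)=1-\frac1m\sum_vc_v(y)$ for its error rate.

**Lemma 7** *Let $1\le n\le m$ and $0<\lambda<1$. Let $J\subseteq\{1,\dots,m\}$ have binomial $(n,\lambda)$ size and be uniform given its size. For any guessing scheme with $q(y)=\mathbb E_J\,g_J(y)>0$ for all $y$, there is a leave-one-out rule such that*

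$$R(y)\le\frac1{\lambda n}\ln\frac1{q(y)}\qquad\text{for all }y\in\mathcal Y^m.$$

*Proof.* Call the right-hand side $\varphi(y)$. A *line* in direction $v$ is a maximal set of labelings that agree outside $v$. For $\varepsilon>0$, let $u\in\mathbb R^{\mathcal Y^m}$ minimize the smooth coercive function

$$\frac1m\sum_{v=1}^m\ \sum_{E\text{ in direction }v}\ln\sum_{y\in E}e^{u_y}-\sum_y(1-\varphi(y))u_y+\frac\varepsilon2\sum_yu_y^2 .$$

Consider the rule that chooses within each line with probabilities proportional to $e^{u_y}$. (Rules of this form also appear in [2].) Setting the gradient to zero shows that its error rate is $\varphi(y)+\varepsilon u_y$. Let $\varepsilon\to0$ along a subsequence on which these rules converge, and let $c$ and $R$ refer to the limit.

Suppose that $V=\{y:R(y)>\varphi(y)\}$ is nonempty. If $y\in V$ and $y'\notin V$, then $\varepsilon(u_y-u_{y'})$ has a positive limit, so $u_y-u_{y'}\to\infty$. Hence, for $y\in V$, the limit $c_v(y)$ is unchanged if every line is intersected with $V$.

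Fix $J$ and partition $V$ into classes of labelings that agree outside $J$. On a class $C$, let $w$ be the distribution proportional to $e^{u_y}$. For $y\in C$ and $v\in J$, the conditional probability $w(y_v\mid y_{-v})$ given all other labels tends to $c_v(y)$. Writing $\mathsf H$ for entropy under $w$, Jensen's inequality gives

$$\sum_{y\in C}\prod_{v\in J}w(y_v\mid y_{-v})=\mathbb E_w\frac{\prod_{v\in J}w(y_v\mid y_{-v})}{w(y)}\ge\exp\Big(\mathsf H(y_J)-\sum_{v\in J}\mathsf H(y_v\mid y_{-v})\Big)\ge1 .$$

The last step is Han's inequality. It follows from the chain rule because conditioning reduces entropy.

The guessing scheme has the same input for all $y\in C$, so $\sum_{y\in C}g_J(y)\le1$. Passing to the limit, summing over the classes and averaging over $J$, we get

$$\sum_{y\in V}\mathbb E_J\prod_{v\in J}c_v(y)\ge\sum_{y\in V}q(y).$$

On the other hand, Maclaurin's inequality for symmetric means gives, for every $y\in V$,

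$$\mathbb E_J\prod_{v\in J}c_v(y)\le\mathbb E_J(1-R(y))^{|J|}=(1-\lambda R(y))^n\le e^{-\lambda nR(y)}<q(y).$$

This is a contradiction, so $V$ is empty. $\square$

*Proof (of Theorem 6).* Let $A$ be the algorithm and $\lambda=1/(b+1)$. Fix $m>t$ and instances $x_1,\dots,x_m$. Given $J$ with $|J|\le t$, draw a uniform ordered $t$-tuple $T$ of distinct indices containing $J$, and run $A$ on these instances. When $A$ selects an index in $J$, return its own prediction as the label. Otherwise return the true label. Use its predictions on $J$ as the guess.

This run coincides with the true run on $T$ until the first mistake in $J$. So the guess is correct exactly when the true run makes no mistake in $J$. If $J$ is drawn as in Lemma 7 with $n=t$, then $T$ is uniform, and $J$ contains each element of $T$ independently with probability $\lambda$. Writing $M(T)$ for the number of mistakes in the true run, we obtain

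$$q(y)=\mathbb E_T(1-\lambda)^{M(T)}.$$

Random subsets are used in a similar way in [18].

Take the rule given by Lemma 7. Only finitely many schemes occur as the instances vary, so the choice is measurable. Averaging the rule over all orderings of the examples makes it symmetric. This preserves its bound, because $q$ does not depend on the ordering.

Let $H_m(x)$ be its prediction for $x$ given $Z^{m-1}$, and let $R_m$ be its error rate on $Z^m$. By exchangeability,

$$\mathbb E\big[e^{\lambda tR_m}(1-\lambda)^M\big]=\mathbb E\big[e^{\lambda tR_m}q(Y^m)\big]\le1 .$$

Since $1-\lambda\ge e^{-1/b}$, we have $R_m/(b+1)\preceq_{1/t}M/(tb)$. Let $\overline H$ be the average of $H_{t+1},\dots,H_{t+k}$. Lemma 2, with $i=1$ and parameter $b+1$, completes the proof. $\square$

The spare labels can be dropped at the price of a slower rate. We do not know whether this price is necessary.

**Corollary 8** *Let $1\le\ln(1/\delta)\le t$ and $k=\lceil\sqrt{t\ln(1/\delta)}\rceil$. For any self-directed algorithm, $k$ spare unlabeled instances suffice to construct a hypothesis whose risk is, with probability at least $1-\delta$, at most*

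$$\frac Mt+O\bigg(\ln(e|\mathcal Y|)\Big(\frac1t\ln\frac1\delta\Big)^{1/4}\bigg).$$

*Proof.* For $t-k<m\le t$, define a guessing scheme for the first $m$ labels. Permute the first $m$ examples at random, append $X_{m+1},\dots,X_t$ with uniformly random labels, and run $A$ as in the previous proof. The appended labels are correct with probability at least $|\mathcal Y|^{-k}$.

Lemma 7 with $n=m$, followed by symmetrization, therefore gives a rule with

$$\mathbb E[e^{\lambda mR_m}(1-\lambda)^M]\le|\mathcal Y|^k .$$

Since $tR_m\le mR_m+k$, it follows that

$$\frac{R_m}{b+1}\preceq_{1/t}\frac M{tb}+\frac{k\ln(e|\mathcal Y|)}t .$$

Predict each $Y_m$, for $t-k<m\le t$, with the $m$-th rule, and let $M'$ be the total loss. The backward half of the proof of Lemma 2 is unaffected by the dependence on later instances. It gives

$$\frac{M'}{k(b+2)}\preceq_{1/k}\frac1k\sum_m\frac{R_m}{b+1}.$$

Given $Z^{t-k}$, these predictions form a look-ahead algorithm on the last $k$ training examples. Applying (6) to it with parameter $b+2$ and chaining the three relations, we get

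$$\frac{\mathrm{er}(\overline H)}{b+6}\preceq_{5/k+1/t}\frac M{tb}+\frac{k\ln(e|\mathcal Y|)}t .$$

Now take $b=(t/\ln(1/\delta))^{1/4}$. $\square$

## 6 Necessity of spare instances

Ordinary on-line algorithms need no spare data [6]. Look-ahead algorithms do, even if the spare examples are labeled and the algorithm is completely known. Our construction uses secret sharing, which has served in other lower bounds for learning, for instance in [19].

**Theorem 9** *Let $s\ge2$, $r\ge1$ and $k\ge0$ be integers with $2rs\le t$ and $sk\le t$. There is a look-ahead algorithm for binary classification with the following property. For every rule computing a hypothesis $H$ from $Z^{t+k}$, some distribution satisfies*

$$\mathbb P\Big(M=0\ \text{ and }\ \mathrm{er}(H)\ge\frac{rs}{8t}\Big)\ge\frac{s^{-7r}}3 .$$

*Proof.* We choose the distribution at random. There are $r$ cells, each consisting of $s^2$ points named by the residues modulo $s^2$. Each cell has mass $s/t$, spread uniformly, and the labels of its points are independent fair bits. The remaining mass lies on one point with label 0.

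Let $\sigma$ be the most frequent sum, modulo $s^2$, of the $s$-element subsets of a cell. Call such a subset *special* if its sum is $\sigma$. For each special set $E$, independently, give its members shares in $\{0,1\}^E$. The shares are uniform subject to their sum modulo 2 being the label vector of $E$. An instance consists of its cell, its name and all its shares.

If a cell contains exactly $s$ training instances and they form a special set, the algorithm recovers their labels by adding the shares. Elsewhere it predicts 0.

Let $G$ be the event that this happens in every cell and that no spare example falls in any cell. Then $M=0$ on $G$. We bound $\mathbb P(G)$ in three steps.

- Put $f(n)=e^{-n}n^n/n!$, which is decreasing and at least $1/(e\sqrt n)$. Every cell receives exactly $s$ training examples with probability $f(s)^rf(t-rs)/f(t)\ge(e\sqrt s)^{-r}$.
- Given this, the names in a cell are distinct with probability at least $1/2$. They therefore form a special set with probability at least $1/(2s^2)$, independently across cells.
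- The spare examples miss all cells with probability $(1-rs/t)^k\ge4^{-r}$.

Hence $\mathbb P(G)\ge(8es^{5/2})^{-r}\ge s^{-7r}$.

The event $G$ depends only on the cells and names drawn. Condition on these, and suppose $G$ holds. Let $E$ be the observed set in a cell, and let $v\notin E$ be another point of that cell. Exchanging a member of $E$ for $v$ changes the sum, so $E$ is the only special subset of $E\cup\{v\}$. Any incomplete collection of the shares of a special set is uniform and independent of the labels. Thus the label of $v$ is independent of the data and the instance at $v$ taken together.

The unobserved points in the cells have total mass $\mu\ge rs/(2t)$. Their contribution to $\mathrm{er}(H)$ lies in $[0,\mu]$ and has conditional mean $\mu/2$. It is therefore at least $\mu/4$ with probability at least $1/3$. The claimed inequality holds on average over the distribution, and so for some distribution. $\square$

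For $2\le k\le t/2$, take $s=\lfloor t/k\rfloor$ and $\delta=s^{-7r}/4$. Then a risk of order $\ln(1/\delta)/(k\ln(t/k))$ is unavoidable when $M=0$. This matches Theorem 3 up to the factor $\ln(t/k)$.

With $r=\lfloor t/(2s)\rfloor$, the risk is at least $1/32$, while $\ln(1/\delta)/t=O((\ln s)/s)$. Hence (1), with any constant in place of 10, can hold for all $\delta$ only if $k=\Omega(t)$.

## 7 Applications

We give three bounds that follow directly from Theorem 3 with $k=t$. Each holds with probability at least $1-\delta$, and its right-hand side is computed from the training sample alone. The hypothesis they bound is $\overline H$, which repeats the preprocessing on samples containing the test instance. A hypothesis tied to the original preprocessing could behave arbitrarily outside the sample.

First, let $P_{X^t}$ be a prior over hypotheses that is an arbitrary function of the training instances. Predict with the mixture that reweights this prior by $e^{-L/b}$, where $L$ is the past loss. By (2) and the variational formula for relative entropy,

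$$\frac M{b+1}\le\frac{t\,\widehat{\mathrm{er}}(Q)}b+\mathrm{KL}(Q\|P_{X^t})$$

for every distribution $Q$, where $\widehat{\mathrm{er}}(Q)$ is its average training loss. Theorem 3 with parameter $b+1$ yields

$$\mathrm{er}(\overline H)\le\inf_Q\left[\Big(1+\frac5b\Big)\widehat{\mathrm{er}}(Q)+\frac{b+5}t\Big(\mathrm{KL}(Q\|P_{X^t})+4\ln\frac1\delta\Big)\right].$$

This PAC-Bayesian bound needs no privacy, stability or symmetry of the prior. The uniform prior on the dichotomies of the sample gives a bound in terms of the random VC entropy studied in [4]. No concentration property of that entropy is used, and the class itself may depend on $X^t$.

Second, let $\Phi$ map instances into the unit ball of a Hilbert space, where $\Phi$ is learned from $X^t$ by any procedure. Run the Perceptron on the examples $(\Phi(X_i),Y_i)$ with labels $\pm1$, and put

$$D_\gamma(\boldsymbol u)=\sum_{i=1}^t\max\{0,\,1-Y_i\,\boldsymbol u\cdot\Phi(X_i)/\gamma\}.$$

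The mistake bound used in [6] is $M\le D_\gamma(\boldsymbol u)+\gamma^{-2}+\gamma^{-1}\sqrt{D_\gamma(\boldsymbol u)}$ for all $\gamma>0$ and $\|\boldsymbol u\|\le1$. Hence, simultaneously for all such $\gamma$ and $\boldsymbol u$,

$$\mathrm{er}(\overline H)\le\frac1t\left(D_\gamma(\boldsymbol u)+\frac1{\gamma^2}+\frac{\sqrt{D_\gamma(\boldsymbol u)}}\gamma\right)+10\sqrt{\frac1t\ln\frac1\delta}.$$

Third, consider labels in $[-Y,Y]$ with the loss $\frac12(y-\widehat y)^2$. Run clipped ridge regression with parameter $a>0$ on features $\Phi$ learned from $X^t$, and let $\lambda_1,\dots,\lambda_t$ be the eigenvalues of their Gram matrix. The cumulative loss bound used in [6] says that $M$ is at most the expression in parentheses below. The losses lie in $[0,2Y^2]$, so for all $\boldsymbol u$,

$$\mathrm{er}(\overline H)\le\frac1t\left(\frac a2\|\boldsymbol u\|^2+\frac12\sum_{i=1}^t\big(Y_i-\boldsymbol u\cdot\Phi(X_i)\big)^2+2Y^2\sum_{i=1}^t\ln\Big(1+\frac{\lambda_i}a\Big)\right)+20Y^2\sqrt{\frac1t\ln\frac1\delta}.$$

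The last two bounds have the same main terms as those of [6] for fixed features. Neither contains a term for the complexity of the procedure that learned $\Phi$.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In *COLT*, 2024.

[3] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 29, 1997.

[4] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures and Algorithms*, 16, 2000.

[5] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. In *NIPS*, 2001.

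[7] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3), 1997.

[8] N. Cesa-Bianchi and C. Gentile. Improved risk tail bounds for on-line algorithms. *IEEE Trans. IT*, 54, 2008.

[9] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NIPS*, 2011.

[10] T. M. Cover. Behavior of sequential predictors of binary sequences. In *4th Prague Conference on Information Theory*, 1965.

[11] S. Dughmi, Y. H. Kalayci, and G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.

[12] G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

[13] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *NeurIPS*, 2019.

[14] D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In *NIPS*, 2015.

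[15] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[16] S. A. Goldman and R. H. Sloan. The power of self-directed learning. *Machine Learning*, 14, 1994.

[17] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[18] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *RANDOM*, 2010.

[19] S. Jafar, J. Asilis, and S. Dughmi. Local regularizers are not transductive learners. In *COLT*, 2025.

[20] W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NIPS*, 2016.

[21] N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

[22] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

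[23] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[24] J. Shawe-Taylor, P. Bartlett, R. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. IT*, 44, 1998.

[25] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[26] T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. In *COLT*, 2005.
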